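\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{lemma}{\textit{Lemma}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{definition}{\textit{Definition}}
\newtheorem{remark}{\textit{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{An Approximation Scheme for Information Freshness in Partially Observed Uplink Multiuser MIMO Networks with SNR Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies age of information (AoI) scheduling in an uplink where a base station with $M$ antennas serves $N$ devices with Bernoulli arrivals and one-packet buffers. The arrivals are hidden from the base station. Transmissions succeed independently, with probabilities that depend on how many scheduled devices have a packet. Liu, Wang, and Chen bounded the weighted AoI of a drift policy for this problem. Their bound can exceed the optimum by an arbitrarily large factor, which known drift arguments reduce to three. We reduce the factor to $1+\epsilon$ for every $\epsilon>0$. For zero-forcing reception with the signal-to-noise ratio (SNR) bounded below relative to the decoding threshold, our randomized policy is computed in time $f(\epsilon)$ times a fixed polynomial in the input size. The numbers of devices and antennas, the weights, and the arrival rates are unrestricted. The guarantee also holds for arbitrary device-dependent nonincreasing success probabilities, if $M$ is bounded and the success probability of a lone transmission is bounded below. The proof uses a linear program that accounts for the interference each device causes and receives. The function $f$ is very large, so the result determines the achievable approximation ratio rather than a practical scheduler.
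\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} age of information (AoI) of a source is the age of its newest update held by the receiver \cite{kaul}. It has become a standard objective for scheduling in multiuser wireless networks. For one shared channel, Kadota \emph{et al.} \cite{kadota18} analyzed randomized, Max-Weight, and index policies. Kadota and Modiano \cite{km} proved a factor-$4$ guarantee for Bernoulli arrivals and one-packet buffers that are visible to the scheduler.

Multiple-input multiple-output (MIMO) links let several devices update in the same slot. Chen \emph{et al.} \cite{chen} studied uplink scheduling when updates are generated on demand. Feng, Gong, and Zhang \cite{feng} recently characterized the optimum for noiseless MIMO broadcast with a new update in every slot. With random arrivals in the uplink, however, the base station (BS) does not know the contents of the buffers. Liu \emph{et al.} \cite{liu23} treated the single-antenna case as a partially observable Markov decision process (POMDP). Zhao and Kadota \cite{zk} obtained a factor of $4$ for Bernoulli arrivals with hidden timestamps and several transmissions per slot, assuming that these transmissions do not interfere.

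The closest work is that of Liu, Wang, and Chen \cite{lwc}, who combine hidden arrivals with MIMO interference. Their main theorem bounds the weighted AoI of a dynamic scheduling (DS) policy. That bound is not within any constant factor of the optimum. The drift arguments of \cite{km,zk} improve it to a factor of $3$, as we record in Proposition~\ref{prop:ds}, and we know of no better guarantee for this model.

The obstacle to a sharper result is that only scheduled devices with occupied buffers transmit. The success probability of one device therefore depends on the hidden states of the others. Whittle's relaxation \cite{whittle} and the results on weakly coupled processes in \cite{hong,zhang} assume that transitions are independent given the actions, which fails here. We overcome this obstacle and make the following contributions.
\begin{itemize}
\item We construct a linear program that approximates the optimal value of the POMDP. Frequently served devices are controlled jointly, and the remaining devices are controlled separately or polled at random. The program matches them according to the interference that they cause and receive.
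\item We turn its solution into a randomized policy within a factor $1+\epsilon$ of the best history-dependent policy (Theorem~\ref{thm:main}). The success probabilities may be any device-dependent nonincreasing functions of the number of transmitters. The running time is a fixed polynomial in the input size, times a factor that depends on $\epsilon$, on the number of antennas, and on the least success probability of a lone transmission.
\item For the zero-forcing receiver of \cite{lwc}, we treat large arrays separately (Theorem~\ref{thm:large}). The factor in the running time then depends only on $\epsilon$ and on a lower bound for the ratio of the signal-to-noise ratio (SNR) to the decoding threshold (Corollary~\ref{cor:all}).
\end{itemize}

Several ingredients are borrowed. The belief structure is from \cite{lwc}. Separating frequent, infrequent, and negligible items, with reserved slots for the last group, follows the data broadcast scheme of Kenyon, Schabanel, and Young \cite{ksy}. The separation is chosen by a standard shifting argument \cite{hm}. Letting real processes follow simulated ones is the idea of Hong \emph{et al.} \cite{hong}, and fictitious interferers resemble the dummy packets of Rao and Ephremides \cite{re}. The new parts are the relaxation of hidden interference and its implementation under partial observations.

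\textbf{\textit{Notations:}} We write $x^+=\max\{x,0\}$, and TV denotes total variation distance. A \emph{maximal coupling} takes a sample from one known law and produces a sample from another, so that the two differ with probability equal to the TV distance. Constants in $O(\cdot)$ are computable and depend only on $M$ and $p_0$, defined below. In Section~\ref{sec:large} and Appendix~\ref{app:large} they are absolute.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
We use the model of \cite{lwc}, but allow the channels of different devices to differ. There are $M$ antennas, $N\ge M$ devices, and slots $t=1,2,\dots$. In each slot a packet arrives at device $i$ with probability $\lambda_i\in(0,1]$, independently across slots and devices. Its timestamp is its arrival slot. From the next slot on, it replaces any waiting packet and can be sent. A delivered packet leaves the buffer.

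In each slot the BS schedules, or \emph{polls}, a possibly empty set of at most $M$ devices. A scheduled device with an occupied buffer is \emph{active}, and $K^a_t$ is the number of active devices. Active device $i$ succeeds if $U_{t,i}\le p_i(K^a_t)$, where the $U_{t,i}$ are independent and uniform on $[0,1]$. Each $p_i$ is nonincreasing, and $p_0>0$ is a lower bound on all $p_i(1)$. For every scheduled device the BS observes one \emph{outcome}: empty, failure, or delivery together with the timestamp.

For zero-forcing reception under Rayleigh fading, the success probabilities are
\begin{equation}\label{eq:zf}
p_i(k)=\sum_{m=0}^{M-k}\frac{c_i^m}{m!}e^{-c_i},
\end{equation}
where $c_i$ is the decoding threshold divided by the mean received SNR. In \cite{lwc}, all $c_i$ are equal.

\subsection{Information Freshness Metric and Problem Formulation}
At the start of slot $t$, let $d_{t,i}$ be the age of the newest packet that has arrived at device $i$, and let $D_{t,i}$ be the age of the newest delivered one. These are the \emph{local age} and the AoI. We take $d_{1,i}=D_{1,i}=1$. The buffer is occupied exactly when $d_{t,i}<D_{t,i}$. A delivery gives $D_{t+1,i}=d_{t,i}+1$, and otherwise $D_{t+1,i}=D_{t,i}+1$.

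For weights $\omega_i>0$, the expected weighted sum AoI of a policy $\pi$ is
\begin{equation}
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\omega_i\E[D_{t,i}].
\end{equation}
The expectation includes all random choices of the policy. Let $J^*$ be the infimum over randomized history-dependent policies, and put $W^*=NJ^*$.

The input consists of rational weights and arrival rates, and either rational values $p_i(k)$ or rational $c_i$. In running times, a biased coin toss and an operation on a timestamp each count as one step.

\subsection{Guarantees from the Drift Method}
For a distribution $\xi$ on sets $\mathcal K$ of at most $M$ devices, let $\psi_i=\sum_{\mathcal K\ni i}\xi(\mathcal K)p_i(|\mathcal K|)$. The DS policy minimizes the conditional expected one-slot increase of $\sum_i\beta_iD_{t,i}$. With $\beta_i=\omega_i/(\psi_i\lambda_i)$, \cite[Theorem 1]{lwc} states that
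\begin{equation}\label{eq:source}
J^{DS}\le\frac1N\sum_i\frac{\omega_i}{\lambda_i}\left(\frac1{\psi_i}+\frac1{\lambda_i}\right).
\end{equation}
The next two statements adapt the arguments of \cite{km,zk}. We include them as tools and as a benchmark.

\begin{lemma}\label{lem:lb}
We have $W^*\ge\sum_i\omega_i/\lambda_i$ and
\[
W^*\ge\frac12\min_\xi\sum_i\frac{\omega_i}{\psi_i}\ge\frac1{2M}\Big(\sum_i\sqrt{\omega_i}\Big)^2.
\]
\end{lemma}

\begin{proposition}\label{prop:ds}
If all $\psi_i>0$ and $\beta_i=\omega_i/\psi_i$, then $J^{DS}\le\frac1N\sum_i\omega_i(1/\psi_i+1/\lambda_i)$. For the minimizing $\xi$, this bound is at most $3J^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ds} for both statements.
\end{proof}

\begin{remark}
Fix $M$ and the channel, and take $\omega_i=1$ and $\lambda_i=1/N$. The right side of \eqref{eq:source} exceeds $N^2$, whereas $J^*=O(N)$ by Proposition~\ref{prop:ds}.
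\end{remark}

\section{POMDP Analysis and Relaxation}

\subsection{Belief States and Throttling}
\begin{definition}
A \emph{throttled policy} may replace each success probability by a smaller number. It does so after seeing which scheduled devices are active, and before seeing which succeed. Its history includes its own past random choices.
\end{definition}

The first lemma is the form of \cite[Propositions 1 and 2]{lwc} that we need. The second shows that throttling needs no change to the network.

\begin{lemma}\label{lem:belief}
Given the history of a throttled policy, the arrival sequences of the devices are independent. Each is a Bernoulli sequence conditioned on agreeing with the activity and timestamps observed for that device.
\end{lemma}

\begin{lemma}\label{lem:emul}
The BS can simulate any throttled policy exactly, on the true arrivals, so that each true AoI is always at most the simulated one. It may also schedule additional devices within the limit $M$, provided that the true success probabilities remain at least the prescribed ones.
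\end{lemma}
\begin{proof}
See Appendix~\ref{app:belief} for both lemmas.
\end{proof}

\subsection{Separation of Time Scales}\label{sec:scales}
Let $s_i$ be $\min\{1,\sqrt{\omega_i}\}$ rounded up to a multiple of $1/(4N)$. Multiplying all weights by $4$ at most doubles each $s_i$, and the sum $\sum_i s_i$ ranges from $1/4$ to $N$ under such scalings. We may therefore scale the weights by a power of $4$ so that $M\le\sum_i s_i\le2M$. Define
\[
r_i=\min\{s_i,\lambda_i\},\qquad u_i=\omega_i/r_i .
\]
We regard $1/r_i$ as the time scale of device $i$ and $u_i$ as the scale of its cost.

If $s_i<1$, then $\omega_i\le s_i^2$. Hence $u_i\le s_i+\omega_i/\lambda_i$ for every $i$. Also $\sum_i\sqrt{\omega_i}\ge3M/4$. Lemma~\ref{lem:lb} now gives
\begin{equation}\label{eq:norm}
M\le4W^*,\qquad \sum_i u_i\le9W^* .
\end{equation}

Fix $\eta\le1/20$ with $1/\eta$ an integer. Put $\delta_0=\eta^{50}$ and $\delta_{k+1}=\delta_k^{6M+7}$. The intervals $[\delta_{k+1},\delta_k)$ with $0\le k<\eta^{-5}$ are disjoint, so one of them, denoted by $[\delta',\delta)$, satisfies
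\begin{equation}\label{eq:gap}
\sum_{i:\,\delta'\le r_i<\delta}u_i\le\eta^5\sum_i u_i .
\end{equation}
We divide the devices into four classes:
\begin{itemize}
\item \emph{fast} devices have $r_i\ge\delta$, and there are at most $2M/\delta$ of them;
\item \emph{intermediate} devices have $\delta'\le r_i<\delta$;
\item \emph{rare} devices have $r_i<\delta'$ and $\lambda_i<\eta^2s_i$;
\item \emph{slow} devices have $r_i<\delta'$ and $\lambda_i\ge\eta^2s_i$.
\end{itemize}
Let $\Lambda$ be the sum of $\omega_i/\lambda_i$ over the rare devices. The other parameters are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
$A=\eta^{-3}$ & the age of a slow device is capped at $A/r_i$\\
$H=\eta^{-7}$ & a slow device is planned for about $H/r_i$ slots at a time\\
$R=\eta^{-15}$ & limit on the number of polls in that time\\
$\Pi=2\eta^{-14}$ & penalty for a poll that cannot be scheduled\\
$P=\eta^{-4}/\delta$, $\ L=(1-\eta)P$ & length of a frame and of its planned part\\
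$Q=\delta^{-6M-1}$, $\ \ell=QP$ & frames and slots in a round\\
$\rho=\delta^3$ & precision of probabilities\\
\hline
\end{tabular}
\end{center}
For a slow device, let $n_i$ be $H/r_i$ rounded up to a multiple of $\ell$. Such a device has $s_i\le\eta^{-2}r_i\le\eta$, and so
\begin{equation}\label{eq:slow}
\ell r_i\le\delta^4,\qquad n_i+2R\ell\le\frac{2H}{r_i}\le8\eta^{-9}N,\qquad \omega_i\cdot\frac A{r_i}\cdot\frac{2H}{r_i}\le\Pi .
\end{equation}

\subsection{Finite-Horizon Plans}
A \emph{virtual copy} of device $i$ lives for a window of slots $1,\dots,n$. It has Bernoulli$(\lambda_i)$ arrivals, and initially holds an old packet, with timestamp $0$, with some probability $\phi^0$. Its \emph{window age} is $\tilde D_t=t-g$, where $g$ is the timestamp of its last delivery before slot $t$, or $0$ if there is none.

Its \emph{state} is $(\phi^0,t,g,e,e')$. Here $e$ is the last slot whose outcome was empty or delivery, and $e'$ is the first failure after $e$, or after the start if $e$ is undefined. The state determines the conditional law of the buffer content. In particular, the buffer is occupied with probability
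\begin{equation}\label{eq:phi}
\phi=\begin{cases}
1,&\text{if $e'$ is defined},\\
1-(1-\lambda_i)^{t-e},&\text{if only $e$ is defined},\\
1-(1-\phi^0)(1-\lambda_i)^{t-1},&\text{before the first poll}.
\end{cases}
\end{equation}

To describe interference, we view a slot as having $M$ positions. Let $\mathcal G=\{0,\rho,2\rho,\dots,1\}$. A \emph{level vector} $\bm a\in\mathcal G^M$ specifies independent \emph{occupancy bits} $O_l\sim\text{Bernoulli}(a_l)$, one for each position. Level $a_l$ \emph{admits} a state if $a_l\ge\min\{1,\phi+\rho\}$. A \emph{type} is a pair $j=(\bm a,l)$, so there are $O(\delta^{-3M})$ types. Choose nonnegative rationals $\hat p_i(k)\in[p_i(k)-\rho,p_i(k)]$, and put
\[
q_i(j)=\E\Big[\hat p_i\Big(1+\sum_{l'\ne l}O_{l'}\Big)\Big].
\]

\begin{definition}\label{def:fast}
A \emph{fast plan} controls virtual copies of all fast devices for $L$ slots. It first chooses each $\phi^0\in\mathcal G$. In each slot it chooses a level vector and polls some copies, placing them on distinct positions whose levels admit them. Independently across positions, the bits are drawn so that $O_l=1$ whenever the copy on position $l$ is active. Active copies succeed independently with probabilities $\hat p_i(\sum_l O_l)$. Each unused position is offered as a \emph{seat} of its type. We write
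\[
C_F=\frac1L\E\sum_{t=1}^L\sum_{i\text{ fast}}\omega_i\tilde D_{t,i},\qquad
y_j=\frac1L\E[\text{number of seats of type }j].
\]
\end{definition}

\begin{definition}\label{def:slow}
A \emph{slow plan} controls one virtual copy of slow device $i$ for $n_i$ slots. It first chooses $\phi^0\in\mathcal G$. In each slot it either waits or \emph{requests} a type $j=(\bm a,l)$ such that $a_l$ admits its state. A request is answered by a poll with success probability $q_i(j)$. At most $R$ requests are allowed. We write
\[
C_i=\frac{\omega_i}{n_i}\E\sum_{t=1}^{n_i}\min\Big\{\tilde D_t,\frac A{r_i}\Big\},\qquad
x_{ij}=\frac1{n_i}\E[\text{number of requests of type }j].
\]
\end{definition}

Plans may randomize, and they see only their own actions and outcomes. They interact only through the objective
\begin{equation}\label{eq:lp}
\Phi^*=\min_{\text{plans}}\ \Big\{C_F+\sum_{i\text{ slow}}C_i+\Pi\sum_j\Big(\sum_{i\text{ slow}}x_{ij}-y_j\Big)^+\Big\}.
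\end{equation}

\begin{proposition}\label{prop:lp}
Optimal plans can be computed in time $f(\eta,M)$ times a fixed polynomial in the input size. Moreover,
\[
\Phi^*+\Lambda\le(1+O(\eta))W^* .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

\section{Seat-Matching Policy}

\subsection{Implementation of the Policy}
The seat-matching (SM) policy runs optimal plans for \eqref{eq:lp}. Each \emph{frame} consists of $\eta P$ \emph{reserve slots} followed by a window of $L$ slots. A \emph{round} consists of $Q$ frames.

\begin{enumerate}
\item \textit{Initialization.} Each slow device is permanently \emph{dropped} with probability $\eta$, independently. Let $S$ be the sum of $s_i$ over the dropped devices.

\item \textit{Reserve slots.} In each reserve slot the BS independently picks at most one device to poll. It picks device $i$ with probability $s_i/(4M)$, plus $s_i/(2S)$ if $i$ is dropped.

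\item \textit{Fast devices.} The fast plan is run afresh in the window of each frame.

\item \textit{Slow devices.} Each slow device that is not dropped runs its plan afresh in consecutive \emph{epochs} of $n_i+2R\ell$ slots. The first epoch starts after an independent number of rounds, uniform on $\{0,\dots,n_i/\ell+2R-1\}$.

Its virtual clock follows real time, except that a request in virtual slot $t$ inserts $2\ell$ \emph{pause slots} just before that slot. Any slots left at the end of the epoch are also pause slots. The request is \emph{due} in the first round contained in its pause. During that round, each offered seat goes to a waiting due request of the same type, if there is one. A request that gets no seat receives a simulated outcome with the law in Definition~\ref{def:slow}, and its epoch is declared \emph{lost}.

\item \textit{Linking.} Each virtual copy starts \emph{unlinked} and becomes \emph{linked} to its real device after its first virtual delivery. There are two exceptions. A slow device with $\lambda_i>\eta^{-4}r_i$ is never linked, and a copy whose epoch is lost is unlinked for the rest of that epoch.

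\item \textit{Transmission.} In a window slot, each position receives a binary \emph{mark}. A linked device on a position is scheduled, and its mark indicates whether it is active. For an unlinked device, the mark is a coin with the virtual probability $\phi$, and the device is scheduled only if the mark is $1$. An unfilled position has mark $0$.

The BS obtains $O_l$ by independently raising marks from $0$ to $1$, with the probability that makes $\Pr\{O_l=1\}=a_l$. Each device with mark $1$ then succeeds with probability $\hat p_i(\sum_lO_l)$. This is done by throttling if the device is active, and by a coin toss if its buffer is empty.

\item \textit{Virtual outcomes.} An unlinked copy records empty if its mark is $0$. Otherwise it records the failure or success from step 6, and samples any timestamp from its virtual state. For a linked copy, the BS translates the real outcome to virtual time and applies a maximal coupling to obtain the law prescribed by the plan. If the two outcomes differ, we speak of a \emph{mismatch}, and the epoch is lost. A timestamp in a pause slot is always a mismatch.
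\end{enumerate}

Steps 1 and 3--7 define a throttled policy that idles in reserve slots. In these steps, real outcomes and conditional probabilities refer to that policy and its history. Lemma~\ref{lem:emul} lets the BS carry it out together with step 2.

\subsection{Upper Bound}
Padding the interference to the prescribed levels prevents an error at one device from changing the law of any other plan. The next lemma makes this precise.

\begin{lemma}\label{lem:exact}
The SM policy is well defined and has the following properties.
\begin{enumerate}
\item[(a)] Given the entire preceding history of the throttled policy, every virtual outcome has the law prescribed by its plan. This holds jointly for the fast devices, which have no mismatches.
\item[(b)] Each epoch contains a mismatch with probability at most $R\rho$.
\item[(c)] In each round, the expected number of due requests that get no seat is at most
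$\ell\big[\sum_j(\sum_ix_{ij}-y_j)^++O(\eta/\Pi)\big]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the network of Section~\ref{sec:model} with arbitrary weights and arrival rates, and with nonincreasing success probabilities satisfying $p_i(1)\ge p_0$. For every $\epsilon\in(0,1)$ there is a choice of $\eta$, depending only on $\epsilon$, $M$, and $p_0$, for which
\begin{equation}
J^{SM}\le(1+\epsilon)J^* .
\end{equation}
The policy can be computed, and executed in each slot, in time $f(\epsilon,M,p_0)$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The theorem compares with the true optimum at every finite $N$, and no device needs to have a small share of the weight. For fixed $M$ and $p_0$, our bound on $f$ is triply exponential in a power of $1/\epsilon$. The policy also uses clocks and virtual states, so it is not a stationary function of the belief state.
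\end{remark}

\section{Policy for Large Antenna Arrays}\label{sec:large}
We now remove the dependence of $f$ on $M$ for the receiver \eqref{eq:zf}. Suppose that $c_i\le c$ for all $i$ and that $M\ge(1+c)\eta^{-21}$. Let $M'=\lfloor(1-\eta)M\rfloor$. Since \eqref{eq:zf} is a Poisson distribution function, Markov's inequality gives
\begin{equation}\label{eq:reliable}
p_i(k)\ge1-\frac c{\eta M}\ge1-\eta^{20}\qquad(k\le M').
\end{equation}

Keep $s_i,r_i,u_i,A,H,R$, and $\Pi$ from Section~\ref{sec:scales}, and set $\rho=\eta^{20}$. Every device with $\lambda_i<\eta^2s_i$ is now called rare. Every other device gets a slow plan with $n_i=\lceil H/r_i\rceil$. There is just one request type, which admits every state and has success probability one. We choose the plans to solve
\begin{equation}\label{eq:lp2}
\min\ \sum_iC_i\qquad\text{s.t.}\quad\sum_ix_i\le(1+\eta)M,
\end{equation}
where $x_i$ is the request rate of plan $i$. The large-array (LA) policy operates as follows.
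\begin{enumerate}
\item Each device that is not rare is dropped with probability $10\eta$, independently. The others repeat their plans in epochs of $n_i$ slots without pauses, after independent delays uniform on $\{0,\dots,n_i-1\}$.
\item In each slot, every device $i$ is independently \emph{called} with probability $s_i/4$ if it is dropped, and $\eta s_i$ otherwise. The called devices are scheduled if there are at most $M'$ of them.
\item If more than $M'$ devices request or are called, all requests receive simulated outcomes and their epochs are lost.
\item Otherwise the requests are served as in steps 5--7 of the SM policy, with three changes. Every copy may become linked. Active devices are throttled to success probability $1-\eta^{20}$. An unlinked copy with mark $1$ always records a delivery, and its epoch is lost if the real outcome is a failure.
\end{enumerate}
The calls are the additional polls of Lemma~\ref{lem:emul}, whose condition holds by \eqref{eq:reliable}.

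\begin{theorem}\label{thm:large}
There is an absolute constant $\kappa$ with the following property. Suppose that \eqref{eq:zf} holds with all $c_i\le c$, that $\epsilon\in(0,1)$, and that $M\ge(1+c)(\kappa/\epsilon)^{21}$. For a suitable $\eta$, the LA policy satisfies $J^{LA}\le(1+\epsilon)J^*$. It can be computed, and executed in each slot, in time polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

\begin{corollary}\label{cor:all}
Suppose that \eqref{eq:zf} holds with all $c_i\le c$. For all $N\ge M$, weights, arrival rates, and $\epsilon\in(0,1)$, a randomized policy with $J\le(1+\epsilon)J^*$ can be computed in time $f(\epsilon,c)$ times a fixed polynomial in the input size.
\end{corollary}
\begin{proof}
If $M\ge(1+c)(\kappa/\epsilon)^{21}$, use Theorem~\ref{thm:large}. Otherwise $M$ is bounded in terms of $\epsilon$ and $c$, and Theorem~\ref{thm:main} applies with $p_0=e^{-c}$.
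\end{proof}

\section{Conclusions}
We showed that the optimal weighted AoI of the partially observed zero-forcing uplink can be approximated within any factor above one in polynomial time, when the ratio of SNR to decoding threshold is bounded below. For a bounded number of antennas, the same holds for any nonincreasing success probabilities with $p_i(1)$ bounded below. The method pads interference to planned levels, so that separately computed plans can share a slot. We have not removed the dependence on the SNR bound or obtained a practical dependence on $\epsilon$.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota18} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
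\bibitem{km} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.
\bibitem{chen} H. Chen, Q. Wang, Z. Dong, and N. Zhang, ``Multiuser scheduling for minimizing age of information in uplink MIMO systems,'' arXiv:2002.00403, 2020.
\bibitem{feng} S. Feng, C. Gong, and W. Zhang, ``Age of information in MIMO broadcast channels: A finite-state characterization,'' arXiv:2612.19837, 2026.
\bibitem{liu23} J. Liu, R. Zhang, A. Gong, and H. Chen, ``Optimizing age of information in wireless uplink networks with partial observations,'' arXiv:2202.03152, 2022.
\bibitem{zk} Z. Zhao and I. Kadota, ``Optimizing age of information without knowing the age of information,'' arXiv:2501.06688, 2025.
\bibitem{lwc} J. Liu, Q. Wang, and H. Chen, ``Optimizing information freshness in uplink multiuser MIMO networks with partial observations,'' arXiv:2401.02218, 2024.
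\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' arXiv:2306.00196, 2023.
\bibitem{zhang} X. Zhang, Y. Hong, and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
\bibitem{ksy} C. Kenyon, N. Schabanel, and N. Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000, arXiv:cs/0205012.
\bibitem{hm} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{re} R. R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
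\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}

\appendices

\section{Proofs of Lemma \ref{lem:lb} and Proposition \ref{prop:ds}}\label{app:ds}
The local age $d_{t,i}$ is distributed as the minimum of $t$ and a geometric variable with mean $1/\lambda_i$. Thus $\E d_{t,i}\uparrow1/\lambda_i$, and $D_{t,i}\ge d_{t,i}$ gives the first bound.

Fix a policy and a horizon $T$. Let $\xi_T(\mathcal K)$ be the expected fraction of slots whose active set is $\mathcal K$. The number $S_i$ of deliveries of device $i$ has mean $T\psi_i(\xi_T)$. These deliveries divide the horizon into at most $S_i+1$ intervals, and the AoI is at least $k$ in the $k$th slot of each interval. By convexity,
\[
\frac1T\sum_{t\le T}\E D_{t,i}\ge\E\frac{T}{2(S_i+1)}\ge\frac1{2(\psi_i(\xi_T)+1/T)}.
\]
Passing to a limit point of $\xi_T$ gives the second bound. The third follows from $\sum_i\psi_i\le M$ and the Cauchy--Schwarz inequality.

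For the proposition, let $G_{t,i}$ be the conditional mean of $D_{t,i}-d_{t,i}$ given the history. If $\mathcal K$ is scheduled, every active device succeeds with probability at least $p_i(|\mathcal K|)$. The conditional drift is therefore at most
\[
\sum_i\beta_i-\sum_{i\in\mathcal K}\beta_ip_i(|\mathcal K|)G_{t,i}.
\]
Averaging over $\xi$ shows that the DS drift is at most $\sum_i\beta_i-\sum_i\omega_iG_{t,i}$. Take expectations, sum over $t$, and use $\E G_{t,i}\ge\E D_{t,i}-1/\lambda_i$. This proves the upper bound, and Lemma~\ref{lem:lb} gives the factor $3$.

\section{Proofs of Lemmas \ref{lem:belief} and \ref{lem:emul}}\label{app:belief}
Consider the probability of a history given all arrival sequences. The probabilities of the actions, coin tosses, successes, and failures depend only on that history, because the active sets are observed. The remaining factor is a product of indicators, one per device, stating that its arrivals agree with its observed activity and timestamps. Bayes' rule gives Lemma~\ref{lem:belief}.

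For Lemma~\ref{lem:emul}, let $D'_{t,i}$ be the simulated AoI, and assume inductively that $D_{t,i}\le D'_{t,i}$. The BS schedules the set chosen by the throttled policy. A truly active device in this set has $d_{t,i}<D_{t,i}\le D'_{t,i}$, so it is also active in the simulation. A truly empty device reveals that $d_{t,i}=D_{t,i}$, so the BS knows its simulated buffer content. The BS can thus report the simulated active set and obtain the prescribed probabilities $z_i$.

For a truly active device with true success probability $z'_i\ge z_i$, the BS passes a success to the simulation with probability $z_i/z'_i$. For a device that is active only in the simulation, it tosses a coin with probability $z_i$. Given the arrivals and the past, the simulated successes are independent with the prescribed probabilities. Each leaves both ages equal to $d_{t,i}+1$, which completes the induction. Without additional devices, $z'_i\ge z_i$ holds automatically, since the true active set is contained in the simulated one.

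\section{Proof of Proposition \ref{prop:lp}}\label{app:lp}
\textit{Computation.} Each plan is a policy for a finite-horizon Markov decision process. For a slow plan, we add the number of requests made to the state. The state--action probabilities of any randomized history-dependent policy satisfy the flow conservation equations. Conversely, any nonnegative solution is realized by choosing actions in proportion to it; see also \cite[Section 5.5]{puterman}. The quantities $C_F,C_i,x_{ij},y_j$ are linear in these probabilities, so \eqref{eq:lp} is a linear program.

The number of variables of the fast plan is bounded in terms of $\eta$ and $M$. A slow plan has $O(Rn_i^4/\rho)$ states, and $n_i\le8\eta^{-9}N$. The transition probabilities are rational expressions in $\hat p_i$, the grid values, and powers of $1-\lambda_i$ with exponent at most the window length. The stated running time follows.

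\textit{Reading trajectories from a policy.} Fix a policy $\pi$, and let $T$ be a common multiple of $L$ and all $n_i$. In each slot, place the scheduled devices on positions in index order. Let $\phi_l$ be the conditional probability that the device on position $l$ is active, or $0$ if the position is unfilled. Assign the levels
\[
a_l=\min\{1,\rho\lceil\phi_l/\rho\rceil+\rho\}.
\]
Then $\min\{1,\phi_l+\rho\}\le a_l\le\phi_l+2\rho$. Count each position without a fast device as a seat, and each poll of a slow device as a request. For every type, there are at most as many requests as seats.

Divide the horizon into windows of length $L$ for the fast devices, and of length $n_i$ for slow device $i$. For each plan, select one window uniformly at random. Let $\phi^0$ be the conditional probability that a buffer is occupied at the start of that window, and replace all earlier timestamps by $0$.

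Arrivals within the window are independent of everything before it. By Lemma~\ref{lem:belief}, given the full history of $\pi$, the buffers are therefore independent and have the laws specified by their virtual states. The window age is at most the AoI. Consequently, these trajectories incur no penalty in \eqref{eq:lp}, and their cost is at most
\begin{equation}\label{eq:raw}
\frac1T\sum_{t\le T}\ \sum_{i\text{ fast or slow}}\omega_i\E D_{t,i}.
\end{equation}
We turn each trajectory into a plan by three modifications.

\textit{Limiting requests.} Stop polling a slow copy after its $R$th request. Over all devices, at most $MT/R$ windows contain more than $R$ polls. Each such window costs at most $\Pi$ by \eqref{eq:slow}. The objective thus increases by at most $M\Pi/R=2M\eta$, and no request is added.

\textit{Correcting the outcome laws.} Raise the activity bits to independent bits $O_l$ with means $a_l$, and use the same variables $U_{t,i}$ with $\hat p_i$ in place of $p_i$. The bits change with probability at most $2M\rho$. If they do not change, some success changes with probability at most $M\rho$. Given the history of $\pi$, the outcome law is hence within TV distance $3M\rho$ of that in Definition~\ref{def:fast} or~\ref{def:slow}.

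Apply a maximal coupling in each slot with a poll, and stop polling after the first disagreement. Each new outcome has the prescribed law given the whole past, and therefore also given the past of this trajectory alone. The result is a randomized history-dependent plan, except that $\phi^0$ need not lie in $\mathcal G$. The probability of a disagreement is at most $3ML\rho$ for the fast plan and $3MR\rho$ for a slow plan.

\textit{Rounding the initial probabilities.} Run the same decision rules with each $\phi^0$ rounded down to $\mathcal G$, retaining the original value as private randomness. Stop polling on histories that previously had probability zero. By \eqref{eq:phi}, $\phi$ does not increase on any history, so all levels still admit their states. Coupling the initial buffers changes a trajectory with probability at most $\rho$ per device in it.

\textit{Total error.} The last two modifications change the fast trajectory with probability $O(P\rho)$, and each slow trajectory with probability $O(R\rho)$. Per slot, the fast trajectory costs at most $L\sum_i\omega_i\le PW^*$ and offers at most $M$ seats. Averaged over its window, slow trajectory $i$ costs at most $Au_i$ and makes at most $R/n_i\le Rr_i$ requests. By \eqref{eq:norm} and $\sum_ir_i\le2M$, the objective exceeds \eqref{eq:raw} by at most
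\[
2M\eta+O(P\rho)(PW^*+\Pi)+O(R\rho)(AW^*+\Pi R)=O(\eta)W^*.
\]
Here we used $P^2\rho=\eta^{-8}\delta$, $R^2\Pi\rho=2\eta^{-44}\delta^3$, and $\delta\le\eta^{50}$.

As $T\to\infty$, the rare devices contribute at least $\Lambda-o(1)$ to the cost of $\pi$. Hence $\Phi^*+\Lambda\le NJ(\pi)+O(\eta)W^*$. Taking the infimum over $\pi$ proves the proposition.

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
\textit{Part (a).} Until an epoch is lost, each virtual delivery leaves the real buffer empty: either the real packet is delivered, or there was none. A device and its copy are therefore both empty when they become linked. Their outcomes agree for as long as they stay linked.

For a linked fast device, Lemma~\ref{lem:belief} now shows that the real and virtual buffers have the same conditional law. For a linked slow device, the only difference comes from pause slots. An epoch has exactly $2R\ell$ of them, and
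\begin{equation}\label{eq:pause}
2R\ell\lambda_i\le2R\eta^{-4}\delta^4\le\rho .
\end{equation}
After a failure, both buffers are occupied with probability one. Otherwise the real probability exceeds the virtual one by at most \eqref{eq:pause}. Every mark thus has mean at most $a_l$, and it can be raised as required.

The marks are conditionally independent by Lemma~\ref{lem:belief}. Hence the $O_l$ are independent with means $a_l$. Every active device has mark $1$, so $K^a_t\le\sum_lO_l$, and $\hat p_i(\sum_lO_l)\le p_i(K^a_t)$ for each active device. The throttling is therefore allowed.

It follows that the fast outcomes have exactly the joint law in Definition~\ref{def:fast}, and the maximal coupling leaves them unchanged. A slow device with mark $1$ on a seat of type $j$ succeeds with probability $q_i(j)$, independently of its timestamp. An unlinked slow copy thus has the right law. A linked copy has it by the coupling, and a request without a seat has it by simulation.

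\textit{Part (b).} Consider a poll of a linked slow device. Let $\mathcal E$ be the event that a packet has arrived at this device in an earlier pause slot of the epoch. By Lemma~\ref{lem:belief}, the arrivals since its buffer was last known to be empty are Bernoulli, conditioned only on an arrival before the first subsequent failure, if there was one. Conditioning further on $\mathcal E^c$ removes the pause slots and gives exactly the virtual law.

The conditional probability of a mismatch is therefore at most $\Pr\{\mathcal E\mid\text{history}\}$. Whether a slot is a pause slot is decided before its arrival is drawn. By \eqref{eq:pause}, an epoch thus has an arrival in a pause slot with probability at most $\rho$. The tower property bounds the probability of a mismatch at the $k$th request by $\rho$. Summing over $k\le R$ proves (b).

\textit{Part (c).} Fix a round and a type $j$. Let $X_{ij}$ indicate that device $i$ has a request of this type due in the round. Put $X_j=\sum_iX_{ij}$, and let $Y_j$ be the number of seats of this type. All due requests are known when the round starts, so exactly $(X_j-Y_j)^+$ get no seat. Part (a), the dropping, and the uniform delays give
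\[
\E X_j\le(1-\eta)\ell\sum_ix_{ij}\le2MR\ell,\qquad \E Y_j=QLy_j=(1-\eta)\ell y_j .
\]
The runs of the fast plan are independent by (a), so $\Var Y_j\le Q(ML)^2$.

The $X_{ij}$ need not be independent, since devices can share a slot. Reveal the history in steps, each consisting of a whole transmission slot or of a random choice for a single plan. Each $X_{ij}$ is determined by the record of device $i$, namely whether it is dropped, its delay, and its virtual trajectory. Let $m_{k,i}$ be the conditional mean of $X_{ij}$ given the part of this record revealed by step $k$.

By (a), each $m_{k,i}$ is a martingale with respect to the whole history. At most $M$ of these martingales change in one step. Orthogonality of martingale increments and the Cauchy--Schwarz inequality give
\[
\Var X_j=\sum_k\E\Big(\sum_i(m_{k,i}-m_{k-1,i})\Big)^2\le M\sum_i\Var X_{ij}\le M\,\E X_j .
\]
Therefore
\[
\frac{\E(X_j-Y_j)^+}{\ell}\le\frac{(\E X_j-\E Y_j)^++\sqrt{\Var X_j}+\sqrt{\Var Y_j}}{\ell}
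\le\Big(\sum_ix_{ij}-y_j\Big)^++O\big(\sqrt{R/Q}\big).
\]
Summed over the $O(\delta^{-3M})$ types, the last term is $O(\sqrt{R\delta})=O(\eta^{17})=O(\eta/\Pi)$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In this appendix $D_{t,i}$ is the true AoI. By Lemma~\ref{lem:emul}, it is at most the AoI under the throttled policy. We first derive two estimates, and then bound the long-run cost of each class.

\subsection{Two Estimates}
Say that device $i$ is \emph{refreshed} in a reserve slot $\tau$ if it is picked and $U_{\tau,i}\le p_0$. Then $D_{\tau+1,i}=d_{\tau,i}+1$, whether or not it was active. Given the dropped set, its refreshes are independent across reserve slots and independent of the arrivals. Their probability is $\nu_i\ge p_0s_i/(4M)$.

Let $\tau$ be the last refresh before $t$, or $1$ if there is none. Then
\[
D_{t,i}\le V_{t,i}:=t-\tau+d_{\tau,i}.
\]
Any $P$ consecutive slots contain $\eta P$ reserve slots. Thus $t-\tau$ is stochastically at most $P+Y/\eta$, where $Y$ is geometric with mean $1/\nu_i$. Given the dropped set, we obtain
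\begin{equation}\label{eq:V}
\E V_{t,i}\le\frac1{\lambda_i}+P+\frac1{\eta\nu_i},\qquad \E V_{t,i}^2=O\big(P^2+(\eta r_i)^{-2}\big).
\end{equation}
If $t$ immediately follows a reserve block, the $k$th most recent reserve slot is at most $k/\eta$ slots earlier. In that case the terms with $P$ can be omitted.

Next, let $Z$ be the largest local age of device $i$ in a fixed interval of $n$ slots. The maximum occurs in the last slot or in a slot with an arrival. That arrival is independent of the current local age, and $\E d_{t,i}^4\le24/\lambda_i^4$. Hence
\begin{equation}\label{eq:Z}
\E Z^4\le24(n\lambda_i+1)/\lambda_i^4 .
\end{equation}

\subsection{Intermediate, Rare, and Dropped Devices}
An intermediate device has $P\le\eta^{-4}/r_i$, so \eqref{eq:V} bounds its cost by $O(\eta^{-4})u_i$. By \eqref{eq:gap} and \eqref{eq:norm}, these devices cost $O(\eta)W^*$ in total.

A rare device has $P\le\eta/\lambda_i$ and $1/(\eta s_i)\le\eta/\lambda_i$. The rare devices thus cost at most $(1+O(\eta))\Lambda$.

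A dropped device has $\nu_i\ge p_0s_i/(2S)$, $P\le1/r_i$, and $\omega_i\le s_i^2$. Since slow devices have $s_i\le\eta$, we have $\E S^2\le(2M\eta)^2+2M\eta^2$. The expected cost of the dropped devices is therefore at most
\[
2\eta\sum_iu_i+\frac{2\E S^2}{\eta p_0}=O(\eta)W^* .
\]

\subsection{Fast Devices}
Fix a fast device and a window, and number the slots $1,\dots,L$. Let $X$ be the AoI in the first slot, $Z$ the largest local age in the window, and $C=\sum_t\tilde D_t$. Let $\sigma_1\le\sigma_2$ be the slots of the first two virtual deliveries, each set to $L$ if it does not occur.

The first delivery empties the real buffer. Every later one delivers a real packet with the virtual timestamp. Thus
\[
D_t\le\tilde D_t+\begin{cases}X,&t\le\sigma_1,\\ Z,&\sigma_1<t\le\sigma_2,\\ 0,&t>\sigma_2.\end{cases}
\]
The window age is at least the time since the last delivery or the start. So $C\ge\sigma_1^2/2+(\sigma_2-\sigma_1)^2/2\ge\sigma_2^2/4$. It also starts at $1$ and increases by at most $1$ per slot, so $C\ge\tilde D_L^2/2$. It follows that
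\[
\sum_{t\le L}D_t\le C+2(X+Z)\sqrt C,\qquad D_L\le2\sqrt C+X+Z .
\]

Let $Y$ count the reserve slots after this window, up to and including the next refresh. Put $\Xi=X+Y+Z$. The sum of the AoI over the window, and over the next reserve block up to that refresh, is at most
\begin{equation}\label{eq:fastsum}
C+2\Xi\sqrt C+\Xi^2\le(1+\eta)C+2\Xi^2/\eta .
\end{equation}
Each slot of that block contributes at most $1/\nu_i+1/\lambda_i$ in expectation on the event that a refresh has already occurred in the block. These contributions total $O(\eta P/r_i)$.

By \eqref{eq:V} without the terms in $P$, we have $\E X^2=O((\eta r_i)^{-2})$. Also $\E Y^2=O(r_i^{-2})$. From \eqref{eq:Z} and $\lambda_i\ge r_i$, we get $\E Z^2=O(\sqrt{r_iP}/r_i^2)$. Since $r_iP\ge\eta^{-4}$,
\[
\frac{\E\Xi^2}{\eta P}=O\Big(\frac1{\eta r_i\sqrt{r_iP}}\Big)=O(\eta/r_i).
\]
Multiply \eqref{eq:fastsum} by $\omega_i/P$ and sum over the devices. By Lemma~\ref{lem:exact}(a), the fast devices cost at most $(1+\eta)C_F+O(\eta)W^*$.

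\subsection{Slow Devices That Are Not Dropped}\label{app:slowcost}
Put $b_i=A/r_i$. We have
\[
D_{t,i}\le\min\{D_{t,i},b_i\}+(V_{t,i}-b_i)^+ .
\]
By \eqref{eq:V} and $P\le1/r_i$, the last term has mean at most $\E V_{t,i}^2/b_i=O(\eta/r_i)$. It remains to bound the capped age.

Consider an epoch that is not lost. At most $2b_i$ virtual slots up to the second virtual delivery have $\tilde D_t<b_i$. This also holds if there are fewer than two deliveries. In each of these slots, and in each pause slot, we bound the capped age by $b_i$.

After the second delivery, a linked device has AoI at most $\tilde D_t+2R\ell$. For a device that is never linked, each virtual delivery still empties the real buffer. Its AoI is then at most $\tilde D_t+2R\ell+Z$, where $Z$ is the largest local age in the epoch. Such a device has $\lambda_i>\eta^{-4}r_i$, so \eqref{eq:Z} and \eqref{eq:slow} give
\[
r_i\,\E Z\le(72H)^{1/4}(\lambda_i/r_i)^{-3/4}\le3\eta .
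\]
Set $Z=0$ for the other devices. The sum of the capped AoI over the epoch is at most
\begin{equation}\label{eq:slowsum}
\sum_{t\le n_i}\min\{\tilde D_t,b_i\}+2b_i^2+2R\ell b_i+(2R\ell+Z)n_i .
\end{equation}
We have $b_i\le n_i$, $b_i^2/n_i\le\eta/r_i$, and $R\ell\le\eta/r_i$. By Lemma~\ref{lem:exact}(a), the unconditional mean of \eqref{eq:slowsum}, multiplied by $\omega_i/n_i$, is at most $C_i+O(\eta)u_i$.

By Lemma~\ref{lem:exact}(b), epochs lost through a mismatch add at most $R\rho Au_i\le\eta u_i$ per slot. Every other lost epoch contains a request without a seat, and has capped cost at most $\Pi$ by \eqref{eq:slow}. By Lemma~\ref{lem:exact}(c), such epochs add at most
\[
\Pi\sum_j\Big(\sum_ix_{ij}-y_j\Big)^++O(\eta)
\]
per slot over all devices. The initial delays do not affect long-run averages.

\subsection{Combining the Bounds}
Adding the contributions and applying Proposition~\ref{prop:lp}, we obtain
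\[
NJ^{SM}\le(1+\eta)\Phi^*+\Lambda+O(\eta)W^*\le(1+O(\eta))W^* .
\]
Choose $\eta$ so that the last error is at most $\epsilon$. Proposition~\ref{prop:lp} gives the computation time. In each slot the BS only updates states, looks up plan actions, assigns at most $M$ seats, and samples from explicit distributions. Their supports are bounded in size by the numbers of actions and the window and epoch lengths. This gives the same bound on the time per slot.

\section{Proof of Theorem \ref{thm:large}}\label{app:large}
Let $\Phi^*$ now be the value of \eqref{eq:lp2}, and let $\Lambda$ refer to the rare devices of Section~\ref{sec:large}. As in Appendix~\ref{app:lp}, \eqref{eq:lp2} is a linear program. Its size is polynomial in the input size and $1/\eta$, because $n_i\le8\eta^{-9}N$.

\textit{Lower bound.} Consider the network with all success probabilities equal to one. By Lemma~\ref{lem:emul} it can simulate the given network, so its optimal cost is at most $W^*$. Read trajectories from any policy for it, as in Appendix~\ref{app:lp}. Their total request rate is at most $M$, and their outcome laws need no correction.

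If $s_i=1$, then $n_i\le2\eta^{-9}\le R$, so the limit on requests has no effect. If $s_i<1$, then $\omega_i\le\eta^{-4}r_i^2$ and a window costs at most $\Pi$. Limiting requests therefore costs at most $2M\eta$. Rounding $\phi^0$ adds at most $\rho A\sum_iu_i$ to the cost, and at most $2\rho RM\le\eta M$ to the request rate. By \eqref{eq:norm},
\begin{equation}\label{eq:lb2}
\Phi^*+\Lambda\le(1+O(\eta))W^* .
\end{equation}

\textit{Calls.} Say that device $i$ is refreshed if it is called, fewer than $M'$ other devices are called, and $U_{t,i}\le1/2$. For every dropped set, the expected number of calls is at most $M/2$, while $M'\ge3M/4$. By Markov's inequality, the refresh probability is at least one sixth of the call probability.

By \eqref{eq:reliable}, a refresh leaves the buffer empty. Given the dropped set, refreshes are independent across slots and independent of the arrivals. With $V_{t,i}$ defined as before,
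\[
\E V_{t,i}\le\frac1{\lambda_i}+\frac6{\eta s_i},\qquad \E V_{t,i}^2=O((\eta r_i)^{-2}).
\]
For a dropped device, the first bound improves to $1/\lambda_i+24/s_i$. Hence the rare devices cost at most $(1+6\eta)\Lambda$, and the dropped devices cost at most $250\eta\sum_iu_i$ in expectation.

\textit{Lost epochs.} In each slot, the virtual outcomes are conditionally independent, and the law of each depends only on its own state. This follows from Lemma~\ref{lem:belief}, the constant throttled probability, and the couplings. The records of different devices, including their calls, are therefore independent.

The expected number of devices that request or are called in a slot is at most
\[
(1-10\eta)(1+\eta)M+\Big(\frac{10\eta}4+\eta\Big)2M\le(1-2\eta)M .
\]
Given that device $i$ requests, the count of the other devices has mean at most $(1-2\eta)M$ and variance at most $M$. By Chebyshev's inequality, it reaches $M'$ with probability at most $4/(\eta^2M)\le4\eta^{19}$. A served request causes a failure or mismatch with probability at most $\eta^{20}$. An epoch is thus lost with probability at most $5R\eta^{19}=5\eta^4$. Lost epochs add at most $5\eta^4Au_i=5\eta u_i$ per slot to the capped cost of device $i$.

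\textit{Upper bound.} The argument of Appendix~\ref{app:slowcost} covers the other epochs and the ages above the cap. Here \eqref{eq:slowsum} holds without the terms in $\ell$ and $Z$. Together with \eqref{eq:norm} and \eqref{eq:lb2}, this gives
\[
NJ^{LA}\le\Phi^*+\Lambda+O(\eta)W^*\le(1+O(\eta))W^* .
\]
All constants are absolute, so we can choose an integer $1/\eta\le\kappa/\epsilon$ that makes the error at most $\epsilon$. This completes the proof.

\end{document}
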